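\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}
\newcommand{\Pd}{\mathcal{P}_\delta}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\allowdisplaybreaks

\begin{document}

\title{Randomized Periodic Event-Triggered Control of Torque-Limited Euler--Lagrange Systems with Small Inertia Ripple:\\ Matching Bounds on Accuracy and Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}
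\maketitle

\begin{abstract}
Approximation-free controllers for Euler--Lagrange systems rely on actuators that dominate the worst-case Coriolis torque. This article shows that randomization removes part of this requirement, and determines at what cost in accuracy. The unknown inertia matrix is assumed to lie within a small distance $\delta$ of a second unknown matrix, both having first derivatives bounded by $K$ and second derivatives bounded by $K/\delta$. The actuators cover, with some margin, the usual torque bound for the second matrix only. The Coriolis torque caused by the difference may exceed the torque limit by any fixed factor. We prove that periodic event-triggered feedback with a small bounded random dither tracks a prescribed-time trajectory over a fixed horizon with error $O(\sqrt{\delta}\,\ln(1/(\delta\eta)))$, with probability at least $1-\eta$. This holds for every plant and disturbance fixed before the dither is drawn. The proof combines Liouville's theorem with an entropy estimate. Conversely, for two or more joints, large $K$, $\eta\le 1/2$, and a trajectory that takes some joint to new positions, every causal policy has worst-case error at least of order $\min\{1,\sqrt{\delta}\,\ln(1/(\delta\eta))\}$. The optimal error is thus determined up to constant factors in both $\delta$ and $\eta$, and no deterministic dither can replace the random one.
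\end{abstract}

\section{Introduction}

Tracking control of Euler--Lagrange (EL) systems under state, input and temporal constraints has recently been addressed without any model of the plant. Kashyap, Karnan, Jagtap and Keshavan \cite{source} prescribe the settling time through a time-based generator (TBG) \cite{tbg}, confine a filtered tracking error to a ball of radius $\omega$ by saturated barrier feedback, and transmit the input by periodic event-triggered control (PETC). Their analysis collects the inertial, Coriolis, gravity, friction and disturbance torques in one term that the feedback has to overcome. For the resulting restriction on initial states they refer to \cite{csk}.

Related studies use the same domination argument. The feasibility condition of Das and Jagtap \cite{das} contains a bound on the entire Coriolis term. Dong, Guo and Berger \cite{dong} compare the available input with a pointwise bound on the unknown drift, and compute the least admissible input for a scalar plant. Robust trajectory planning reserves torque for model error in a similar way \cite{shin}. The converse results on prescribed-time control in \cite{aal} concern feedback gains, not model uncertainty.

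Domination is especially costly for the Coriolis term, which depends on the \emph{derivative} of the inertia matrix. A ripple of height $\delta$ and wavelength of order $\delta$ is almost invisible in the inertia itself, yet its Coriolis torque does not shrink with $\delta$. When that torque exceeds the actuator limit, domination gives no guarantee. We ask how small the radius $\omega$ of \cite{source} can be made in this regime, by any policy, if a failure probability $\eta\in[0,1/2]$ is tolerated. Under the assumptions of Section~\ref{sec:method}, for a large enough derivative bound and small $\delta$, the answer on a fixed horizon is
\begin{equation}\label{eq:headline}
\omega^*(\delta,\eta)\asymp\min\Big\{1,\ \sqrt\delta\,\ln\frac1{\delta\eta}\Big\}.
\end{equation}
Table~\ref{tab:compare} compares this with the closest designs.

\begin{table}[t]
\centering
\caption{Treatment of the unknown velocity-dependent torque in related studies.}
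\label{tab:compare}
\begin{tabular}{lcccc}
\toprule
Method & PETC & Fully dominated by input & Guarantee & Converse bound\\
\midrule
\cite{source} & yes & yes & deterministic & none\\
\cite{das} & no & yes & deterministic & none\\
\cite{dong} & no & yes & deterministic & scalar plant\\
This article & yes & no (ripple excluded) & probability $1-\eta$ & matching in $\delta,\eta$\\
\bottomrule
\end{tabular}
\end{table}

The policy adds random dither to a saturated PETC law. Dither is classical \cite{zames,iannelli}: a fast signal sweeps the argument of a nonlinearity, which can then be replaced by its average. Here the dither is weaker than the force to be removed, so the position does not follow it, and the lower bound shows that every deterministic dither fails. Averaging of rough forces is also known in kinetic theory, through spread-out velocities \cite{glps}, a random force field \cite{kesten}, or white noise \cite{ffpv}. In the present problem the initial state is a point, the force field is arbitrary within its class, and the noise must respect the torque limit.

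Several ideas in the proofs come from elsewhere. That slow entropy growth forces approximate invariance is the basis of the entropy method for random walks \cite{kv,bdky}. The passage from negative drift to exponential tails follows Hajek \cite{hajek}. The lower bound builds the environment just ahead of the moving system, as in online navigation \cite{py}, and averages over environments as in \cite{yao}. The contributions are as follows.
\begin{enumerate}
\item Bounded dither of any fixed positive amplitude is shown to make the mean Coriolis torque of the ripple small over a time of order $\sqrt\delta$, uniformly over the plant class and over initial states of bounded momentum (Proposition~\ref{prop:avg}).
\item An approximation-free PETC policy with this dither has exponential error tails on the scale $\sqrt\delta$, under a torque condition that ignores the ripple (Theorem~\ref{thm:upper}).
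\item A matching lower bound is proved for all causal randomized policies, including adaptive and continuously monitored ones (Theorem~\ref{thm:lower}). Exact knowledge of the plant could save at most the logarithmic factor (Proposition~\ref{prop:known}).
\end{enumerate}
Section~\ref{sec:method} states the problem and the policy. Section~\ref{sec:analysis} proves both bounds. Section~\ref{sec:results} discusses an example and the limitations, and Section~\ref{sec:conclusion} concludes.

\subsubsection*{Notation}
All quantities are dimensionless, and $\norm{\cdot}$ is the Euclidean or induced norm. Constants $c_1,c_2,\dots$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the fixed data of Section~\ref{sec:problem}. They never depend on $\delta$, $\eta$, $\omega$ or the particular plant. Differential entropy and mutual information, in natural units, are written $\Ent$ and $\Inf$. We set $\ln(1/0)=\infty$.

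\section{Methodology}\label{sec:method}

\subsection{Problem Statement}\label{sec:problem}

Consider
\begin{equation}\label{eq:el}
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u,\qquad q\in\R^n,\quad u\in\mathcal U,
\end{equation}
where $\mathcal U$ is a compact box containing the ball of radius $u_*>0$ about the origin. The matrix $C$ is formed from the Christoffel symbols of $M$. Thus $\dot M-2C$ is skew-symmetric and $C\dot q=\dot M\dot q-\frac12\nabla_q(\dot q^\top M\dot q)$.

Fix $0<\ul m<\ol m$, $K\ge1$ and $\ol c_0,\ol g,\ol f,\ol d\ge0$. For $0<\delta\le1$, let $\Pd$ be the class of plants $(M,G,F,d)$ that satisfy the next two assumptions.

\begin{assumption}\label{ass:forces}
The maps $G$ and $F$ are $C^1$ with Jacobians bounded by $K$, and $\norm{G(q)}\le\ol g$, $\norm{F(\dot q)}\le\ol f\norm{\dot q}$. The disturbance is a nonrandom measurable function with $\norm{d(t)}\le\ol d$.
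\end{assumption}

\begin{assumption}\label{ass:inertia}
There is an inertia matrix $M_0(q)$, with Coriolis matrix $C_0$, such that
\[
\norm{M(q)-M_0(q)}\le\delta,\qquad \norm{C_0(q,\dot q)}\le\ol c_0\norm{\dot q}.
\]
Both $M$ and $M_0$ are symmetric and $C^2$, with eigenvalues in $[\ul m,\ol m]$. Their first partial derivatives are bounded in norm by $K$, and their second partial derivatives by $K/\delta$.
\end{assumption}

We call $M-M_0$ the \emph{ripple}. The controller knows neither matrix. By Taylor's formula, a function of height $\delta$ and slope of order one has second derivatives at least of order $1/\delta$. Assumption~\ref{ass:inertia} therefore admits the smoothest ripples whose Coriolis torque does not vanish with $\delta$.

Fix a reference $q_r$, an initial state and a settling time $T$, and let $e=q-q_r$. The TBG used in \cite{source} gives the desired trajectory
\[
q_d(t)=q_r(t)+(1-10s^3+15s^4-6s^5)\,e(0)+T(s-6s^3+8s^4-3s^5)\,\dot e(0),\qquad s=\min\{t/T,1\}.
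\]
For a fixed gain $\lambda>0$, define the tracking error and the filtered error by
\[
\varepsilon=q-q_d,\qquad \xi=\dot\varepsilon+\lambda\varepsilon .
\]
Since $\varepsilon(0)=\dot\varepsilon(0)=0$, solving this filter gives
\begin{equation}\label{eq:filter}
\norm\xi\le\omega\ \text{ on }[0,t]\quad\Longrightarrow\quad
\norm\varepsilon\le\omega/\lambda,\quad \norm{\dot\varepsilon}\le2\omega\ \text{ on }[0,t].
\end{equation}
After time $T$ we have $e=\varepsilon$, so a bound on $\xi$ yields the prescribed-time prescribed-bound property of \cite{source} on the interval considered. It also enforces any position and velocity limits from which $q_d$ and $\dot q_d$ keep the distances $\omega/\lambda$ and $2\omega$.

\begin{assumption}\label{ass:margin}
The trajectory $q_d$ is $C^2$ with bounded velocity and acceleration. For some $\mu>0$ and all $t\ge0$,
\begin{equation}\label{eq:margin}
\ol m\norm{\ddot q_d}+\ol c_0\norm{\dot q_d}^2+\ol f\norm{\dot q_d}+\ol g+\ol d\le u_*-5\mu .
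\end{equation}
\end{assumption}

The constant $K$ does not occur in \eqref{eq:margin}, although the true Coriolis torque can be of order $K\norm{\dot q_d}^2$. The last assumption is used only for the lower bounds. Fix a horizon $T_f\ge T$.

\begin{assumption}\label{ass:moving}
We have $n\ge2$. After relabelling or reflecting the joints, there are $0\le t_1<t_2\le T_f$ and $v_0>0$ such that $\dot q_{d,1}\ge2v_0$ on $[t_1,t_2]$ and $q_{d,1}(t)\le q_{d,1}(t_1)$ for $t\le t_1$.
\end{assumption}

\begin{definition}\label{def:policy}
A \emph{policy} consists of a random seed and, for each seed, a causal rule that maps the history of $(q,\dot q)$ to an input in $\mathcal U$. For every plant, the closed loop must have a unique solution on each interval $[0,t]$, measurable in the seed. The \emph{optimal radius} $\omega^*(\delta,\eta)$ is the infimum of all $\omega>0$ for which some policy satisfies
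\begin{equation}\label{eq:goal}
\Prob\Big(\sup_{0\le t\le T_f}\norm{\xi(t)}\le\omega\Big)\ge1-\eta\qquad\text{for every plant in }\Pd .
\end{equation}
\end{definition}

A policy may depend on all the fixed data and on $\delta,\eta,\omega$. A deterministic policy that satisfies \eqref{eq:goal} for some $\eta<1$ also satisfies it for $\eta=0$.

\medskip
\noindent\emph{Problem}: Determine $\omega^*(\delta,\eta)$ up to constant factors, and attain it by approximation-free PETC whenever it is small.

\subsection{Dithered PETC Design}

Choose $\theta\in(0,1)$ and an integer $N\ge\theta^{-7}$. Divide time into \emph{slots} of length $\tau$, and monitor the state with period $h$, where
\begin{equation}\label{eq:clocks}
\tau=\theta\sqrt\delta,\qquad h=N\tau .
\end{equation}
The feedback is the saturated law
\begin{equation}\label{eq:uc}
u_c(t)=-(u_*-\mu)\,\frac{\xi(t)}{\max\{\norm{\xi(t)},h\}} .
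\end{equation}
It is transmitted by a triggering rule of the form used in \cite{source}. Take $\alpha\ge0$ and $\beta(t)\ge0$ with $\alpha u_*+\beta(t)\le\mu$. Set $\hat u_0=0$ and, for $k\ge1$,
\begin{equation}\label{eq:trigger}
\hat u_k=\begin{cases}
u_c(kh),&\norm{u_c(kh)-\hat u_{k-1}}\ge\alpha\norm{\hat u_{k-1}}+\beta(kh),\\
\hat u_{k-1},&\text{otherwise.}
\end{cases}
\end{equation}
Let $W_0,W_1,\dots$ be independent and uniform on the unit ball of $\R^n$. The applied input is
\begin{equation}\label{eq:input}
u(t)=\hat u_{\lfloor t/h\rfloor}+\mu W_{\lfloor t/\tau\rfloor}.
\end{equation}

\begin{remark}\label{rem:input}
For every realization, $\norm{u(t)}\le u_*$ and $\norm{\hat u_k-u_c(kh)}\le\mu$. Transmissions are at least $h$ apart. The dither uses no measurements, so it can be generated at the actuator.
\end{remark}

\section{Stability Analysis}\label{sec:analysis}

The main result is the following. It is deduced from Theorems~\ref{thm:upper} and~\ref{thm:lower} at the end of this section.

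\begin{theorem}[optimal radius]\label{thm:main}
Let Assumptions~\ref{ass:margin} and~\ref{ass:moving} hold. There is $K_0$ such that, for every $K\ge K_0$, there are $c,\delta_0>0$ with
\[
c^{-1}\min\Big\{1,\sqrt\delta\,\ln\frac1{\delta\eta}\Big\}\le\omega^*(\delta,\eta)\le c\min\Big\{1,\sqrt\delta\,\ln\frac1{\delta\eta}\Big\}
\]
for all $0<\delta\le\delta_0$ and $0\le\eta\le1/2$.
\end{theorem}

\subsection{Analysis of the Dither}

Introduce
\[
p=M(q)\dot q,\qquad A=M^{-1},\qquad R(q,p)=\tfrac12\,p^\top\big(M^{-1}-M_0^{-1}\big)p .
\]
Then \eqref{eq:el} becomes
\begin{equation}\label{eq:ham}
\dot q=A(q)p,\qquad
\dot p=-\tfrac12\nabla_q\big(p^\top M_0^{-1}p\big)-\nabla_qR-G(q)-F(A(q)p)-d+u .
\end{equation}
For bounded $p$, Assumption~\ref{ass:inertia} gives
\begin{equation}\label{eq:R}
R,\ \nabla_pR=O(\delta),\qquad \nabla_qR,\ \nabla_p\nabla_qR=O(1),\qquad \nabla_q^2R=O(1/\delta).
\end{equation}
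The ripple force $-\nabla_qR$ is large, but it is the gradient of a small function. The next proof shows that it can have a sizeable mean only while the state carries information about the most recent dither value. Each such slot raises the entropy of the state, and the reachable set is too small for this to happen often.

\begin{proposition}[mean ripple force]\label{prop:avg}
For each $P>0$ there are $c_1>0$ and $\theta_1\in(0,1/2]$ with the following property. Let $\theta\le\theta_1$, $N\ge\theta^{-7}$ and $h\le\theta$ in \eqref{eq:clocks}. Start any plant of $\Pd$ at a nonrandom state with $\norm{p(0)}\le P$. Apply $u(t)=\hat u+\mu W_{\lfloor t/\tau\rfloor}$, where $\hat u$ is constant and $\norm{\hat u}\le u_*$. Then
\[
\int_0^h\big\lVert\E\,\nabla_qR(q(t),p(t))\big\rVert\,dt\le c_1\theta h .
\]
\end{proposition}

\noindent\emph{Proof}:
Implied constants in this proof may depend on $P$, but not on $\theta$ or $N$. The hypotheses give $\sqrt\delta=h/(N\theta)\le\theta^7$, and hence
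\begin{equation}\label{eq:scales}
\tau\le h\le\theta,\qquad \tau^2/\delta=\theta^2,\qquad \delta\le\theta\tau .
\end{equation}
We use forward solutions on $[0,h]$. We also use solutions that run backward for one slot from a reached state, under any admissible dither value. Since $\dot p=O(1)$ when $\norm p\le P+1$, all of them satisfy $\norm p\le P+1$ if $\theta_1$ is small. Along them $\dot q,\dot p,\ddot q=O(1)$, and $A(q)=A_*+O(\theta)$ with the nonrandom matrix $A_*=A(q(0))$. Write $Z_j=(q(j\tau),p(j\tau))$.

\emph{Step 1: sensitivity to the input.}
Let $(\tilde q,\tilde p)$ solve the variational equation of \eqref{eq:ham} for an input variation $\tilde u$ with $\norm{\tilde u}\le1$, and let it vanish at a time $t_0$. Then
\[
\dot{\tilde q}=A(q)\tilde p+O(\norm{\tilde q}),\qquad
\dot{\tilde p}=\tilde u+O\big(\norm{\tilde q}/\delta+\norm{\tilde p}\big).
\]
Consider an interval of length at most $2\tau$ with $t_0$ as either endpoint. Let $Q_1$ and $Q_2$ be the suprema of $\norm{\tilde q}$ and $\norm{\tilde p}$ on it. The first equation gives $Q_1=O(\tau Q_2)$, and the second then gives $Q_2\le2\tau+O(\theta^2+\tau)Q_2$. For small $\theta_1$ it follows that $Q_2=O(\tau)$ and $Q_1=O(\tau^2)$. Substituting back,
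\begin{equation}\label{eq:sens}
\tilde p(t)=\int_{t_0}^t\tilde u(r)\,dr+O(\theta\tau),\qquad
\tilde q(t)=A_*\int_{t_0}^t(t-r)\tilde u(r)\,dr+O(\theta\tau^2).
\end{equation}

\emph{Step 2: the total information is logarithmic.}
By \eqref{eq:sens}, the map
\[
(W_0,W_1)\longmapsto\Big(\frac{A_*^{-1}q(2\tau)}{\mu\tau^2},\ \frac{p(2\tau)}{\mu\tau}\Big)
\quad\text{has derivative}\quad
\begin{pmatrix}\frac32I&\frac12I\\ I&I\end{pmatrix}+O(\theta).
\]
The constant matrix has determinant one, and the domain is convex. For small $\theta_1$ the map is therefore injective, with Jacobian determinant at least $1/2$. So $Z_2$ has a density bounded by $O(\tau^{-3n})$.

At the other end of the period, $p(h)=p(0)+O(h)$ and $q(h)=q(0)+h\dot q(0)+O(h^2)$. So $Z_N$ lies in a fixed set of volume $O(h^{3n})$.

The Hamiltonian part of \eqref{eq:ham} is divergence-free, and so are the terms $G$, $d$ and $u$. The divergence of the whole field is $-\operatorname{tr}(DF\,A)=O(1)$. By Liouville's formula, for each value of $W_j$ the map $Z_j\mapsto Z_{j+1}$ is a diffeomorphism onto its image with Jacobian determinant $e^{O(\tau)}$. Thus $Z_2,\dots,Z_N$ all have bounded densities and bounded supports, so their entropies are finite. Moreover,
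\[
\Ent(Z_2)\ge3n\ln\tau-O(1),\qquad \Ent(Z_N)\le3n\ln h+O(1).
\]
Since $W_j$ is independent of $Z_j$, a change of variables gives $\Ent(Z_{j+1}\mid W_j)=\Ent(Z_j)+O(\tau)$ for $j\ge2$. Hence
\[
\Inf_j:=\Inf(W_j;Z_{j+1})=\Ent(Z_{j+1})-\Ent(Z_j)+O(\tau).
\]
The sum telescopes, and $h/\tau=N$, so
\begin{equation}\label{eq:budget}
\sum_{j=2}^{N-1}\Inf_j\le3n\ln N+O(1).
\end{equation}

\emph{Step 3: information bounds the mean force.}
Fix $2\le j\le N-2$ and $s\in[\tau,2\tau]$. Let $\Pi(q,p)=(q+sA(q)p,\,p)$ be the straight-line prediction $s$ time units ahead. For a possible value $z$ of $Z_{j+1}$ and for $\norm w\le1$, let $Z(z,w)$ be the state at time $j\tau$ from which the dither value $w$ leads to $z$. Put
\[
(\hat q,\hat p)(z,w)=\Pi(Z(z,w)),\qquad
\Phi(z,w)=R(\hat q,\hat p),\qquad
g(z)=\nabla_qR(\hat q,\hat p)\big|_{w=0}.
\]
Apply \eqref{eq:sens} backward from $t_0=(j+1)\tau$. The position and momentum components of $\partial_wZ$ are $\frac12\mu\tau^2A_*+O(\theta\tau^2)$ and $-\mu\tau I+O(\theta\tau)$. Therefore
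\[
\partial_w\hat q=-\mu\tau\big(s-\tfrac\tau2\big)A_*+O(\theta\tau^2),\qquad \partial_w\hat p=O(\tau).
\]
By \eqref{eq:R} and \eqref{eq:scales}, moving $q$ by $O(\tau^2)$ and $p$ by $O(\tau)$ changes $\nabla_qR$ by $O(\theta)$. In particular $\nabla_qR(\hat q,\hat p)=g(z)+O(\theta)$ for every $w$. The momentum contributes only $O(\delta\tau)=O(\theta\tau^2)$ to $\partial_w\Phi$. Integrating from $0$ to $w$ gives
\begin{equation}\label{eq:taylor}
\Phi(z,w)=\Phi(z,0)-\mu\tau\big(s-\tfrac\tau2\big)\,g(z)^\top A_*w+O(\theta\tau^2).
\end{equation}

We now average $\Phi(z,w)w$ under two laws. The variable $\Phi(Z_{j+1},W_j)=R(\Pi(Z_j))$ is independent of the centred vector $W_j$, so
\[
\E\big[\Phi(Z_{j+1},W_j)W_j\big]=0 .
\]
Let $W'$ be a copy of $W_j$ that is independent of $Z_{j+1}$. Its covariance is $I/(n+2)$, so \eqref{eq:taylor} gives
\[
\E\big[\Phi(Z_{j+1},W')W'\big]=-\frac{\mu\tau(s-\tau/2)}{n+2}\,A_*\,\E g(Z_{j+1})+O(\theta\tau^2).
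\]
By Pinsker's inequality \cite{cover}, the laws of $(Z_{j+1},W_j)$ and $(Z_{j+1},W')$ are at total variation distance at most $\sqrt{\Inf_j/2}$. Since $\Phi=O(\delta)$, the two expectations differ by $O(\delta\sqrt{\Inf_j})$. As $s-\tau/2\ge\tau/2$, we obtain
\[
\norm{\E g(Z_{j+1})}=O\big(\theta+\theta^{-2}\sqrt{\Inf_j}\big).
\]
The true state at time $j\tau+s$ differs from $\Pi(Z_j)$ by $O(\tau^2)$ in position and $O(\tau)$ in momentum. At that state, therefore, $\nabla_qR=g(Z_{j+1})+O(\theta)$, and its mean obeys the same bound.

\emph{Step 4: summation.}
The times $j\tau+s$ cover $[3\tau,h]$, and $[0,3\tau]$ contributes $O(h/N)$ to the integral. By \eqref{eq:budget} and the Cauchy--Schwarz inequality,
\[
\frac1h\int_0^h\norm{\E\nabla_qR}\,dt=O\Big(\theta+\frac1N+\theta^{-2}\sqrt{\frac{\ln N}{N}}\Big).
\]
For $N\ge\theta^{-7}$ the last term is at most $\theta^{3/2}\sqrt{7\ln(1/\theta)}=O(\theta)$. \done

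\subsection{Analysis of the Periodic Event-Triggered Loop}

The transmitted input is constant during each monitoring period. Proposition~\ref{prop:avg} can therefore be applied afresh at every monitoring instant.

\begin{theorem}[tracking with high probability]\label{thm:upper}
Let Assumption~\ref{ass:margin} hold, and let $n\ge1$ and $K\ge1$ be arbitrary. There are $\theta,h_0,\omega_0,c_2>0$, independent of $T_f$, with the following property. If $N\ge\theta^{-7}$ and $h=N\theta\sqrt\delta\le h_0$, then the policy \eqref{eq:uc}--\eqref{eq:input} satisfies
\begin{equation}\label{eq:tail}
\Prob\Big(\sup_{0\le t\le T_f}\norm{\xi(t)}>\omega\Big)\le c_2\Big(1+\frac{T_f}h\Big)\exp\Big(-\frac{\omega}{c_2h}\Big)
\end{equation}
for every plant in $\Pd$ and every $0<\omega\le\omega_0$.
\end{theorem}

\noindent\emph{Proof}:
Apply Proposition~\ref{prop:avg} with $P=\ol m(\sup\norm{\dot q_d}+2)$, and set $\theta=\min\{\theta_1,\mu/c_1\}$. We choose $\omega_0\le1$ first and $h_0\le\theta$ afterwards. Note that $\delta\le\sqrt\delta\le h$.

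Let $\Omega_k$ be the event that $\norm\xi\le\omega_0$ on $[0,kh]$. On $\Omega_k$, \eqref{eq:filter} gives $\norm{p(kh)}\le P$. During the next period $\norm p\le P+1$ and $\dot\xi=O(1)$, so $\norm\xi\le2\omega_0$ if $h_0$ is small. The estimates below refer to this event and this period.

\emph{Step 1: error dynamics.}
Put $v=M_0^{-1}p=\dot q+O(\delta)$ and $\zeta=v-\dot q_d+\lambda\varepsilon=\xi+O(\delta)$. We have $\dot p=M_0\dot v+\dot M_0v$ and $-p^\top\partial_i(M_0^{-1})p=v^\top(\partial_iM_0)v$. Hence \eqref{eq:ham} and the Christoffel identity give
\[
M_0\dot v+C_0(q,\dot q)v=u-\nabla_qR-G-F-d+O(\delta).
\]
Consequently $M_0\dot\zeta+C_0\zeta=u+b-\nabla_qR$, where
\[
b=-M_0(\ddot q_d-\lambda\dot\varepsilon)-C_0(q,\dot q)(\dot q_d-\lambda\varepsilon)-G-F-d+O(\delta).
\]
By \eqref{eq:filter} and \eqref{eq:margin}, $\norm b\le u_*-5\mu+O(\omega_0+\delta)\le u_*-4\mu$ for small $\omega_0$ and $h_0$.

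Let $Y=(\zeta^\top M_0\zeta)^{1/2}$ and $Y_k=Y(kh)$. Skew-symmetry of $\dot M_0-2C_0$ yields
\begin{equation}\label{eq:Ydot}
\dot Y=(\zeta/Y)^\top(u+b-\nabla_qR)\qquad\text{where }Y>0 .
\end{equation}
In particular $|Y_{k+1}-Y_k|\le c_3h$ for some $c_3>0$.

\emph{Step 2: negative drift.}
Suppose $Y_k\ge Jh$, where $J$ is a large constant. Then $\norm{\xi(kh)}\ge h$, so \eqref{eq:uc} is saturated. Let $a_k$ be the value of $\xi/(\xi^\top M_0\xi)^{1/2}$ at time $kh$, so that $\norm{a_k}\ge\ol m^{-1/2}$. By Remark~\ref{rem:input},
\[
a_k^\top\hat u_k\le-\norm{a_k}(u_*-2\mu).
\]
Throughout the period $\zeta=\xi(kh)+O(h)$, and so $\zeta/Y=a_k+O(1/J+h)$.

Let $\E_k$ denote expectation conditional on the dither before time $kh$. The later dither is centred. Proposition~\ref{prop:avg} applies conditionally, because $\Pd$ is invariant under time shifts. Integrating \eqref{eq:Ydot} gives
\[
\E_k[Y_{k+1}-Y_k]\le h\big[\norm{a_k}(-2\mu+c_1\theta)+O(1/J+h)\big]\le-\gamma h,
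\qquad \gamma=\frac{\mu}{2\sqrt{\ol m}},
\]
once $J$ is large and $h_0$ is small.

\emph{Step 3: exponential moments.}
Let $\rho=\min\{1/c_3,\gamma/(2c_3^2)\}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
\[
\E_k\,e^{\rho(Y_{k+1}-Y_k)/h}\le1-\rho\gamma/2\qquad\text{on }\Omega_k\cap\{Y_k\ge Jh\}.
\]
As $\Omega_{k+1}\subset\Omega_k$, the numbers $\mathcal V_k=\E[\mathbf 1_{\Omega_k}e^{\rho Y_k/h}]$ satisfy
\[
\mathcal V_{k+1}\le(1-\rho\gamma/2)\,\mathcal V_k+e^{\rho(J+c_3)} .
\]
Also $Y_0=O(\delta)$. Hence $\mathcal V_k=O(1)$ uniformly in $k$.

Suppose $\norm\xi$ first reaches $\omega\le\omega_0$ at a time $t\le T_f$, and let $k=\lfloor t/h\rfloor$. Then $\Omega_k$ holds and $Y_k\ge\sqrt{\ul m}\,\omega-O(h)$. Markov's inequality and a union bound over $k\le T_f/h$ give \eqref{eq:tail}. \done

\subsection{Lower Bound for All Policies}

The hard plants carry a sequence of fine sinusoidal gratings. A grating whose tilt and phase match the incoming motion pushes the second joint harder than the actuator can resist. The tilts and phases must be fixed in advance, but guessing them correctly $L$ times in a row has probability at least $e^{-O(L)}$.

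\begin{theorem}[lower bound]\label{thm:lower}
Let Assumptions~\ref{ass:margin} and~\ref{ass:moving} hold. There are $K_0,\delta_0,c_4>0$ such that, for $K\ge K_0$, $\delta\le\delta_0$ and $0\le\eta\le1/2$, every policy satisfying \eqref{eq:goal} has
\[
\omega\ge c_4\min\Big\{1,\sqrt\delta\,\ln\frac1{\delta\eta}\Big\}.
\]
This holds even if \eqref{eq:goal} is required only for plants with $G=F=d=0$ and $M=(m_0+\phi(q))I$, where $m_0=(\ul m+\ol m)/2$ and $|\phi|\le\delta$.
\end{theorem}

\noindent\emph{Proof}:
No constant in this proof depends on $K$. Write $x=q_1$ and $y=q_2$, and take $\delta_0\le(\ol m-\ul m)/2$. Let $X$ be the middle third of $[q_{d,1}(t_1),q_{d,1}(t_2)]$, with length $|X|$. We may assume $\omega\le\omega_1$ for a small constant $\omega_1<\min\{v_0/2,\lambda|X|\}$. Call a trajectory \emph{successful} if $\norm\xi\le\omega$ on $[0,T_f]$.

\emph{Step 1: successful trajectories.}
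By \eqref{eq:filter}, a successful trajectory stays to the left of $X$ until $t_1$. It crosses $X$ during $[t_1,t_2]$, with
\[
\dot x\ge v_0,\qquad \norm{\dot q}\le V:=\sup\norm{\dot q_d}+v_0 .
\]
On this crossing, $y$ is a function $y(x)$ with $|y'|\le V/v_0$. The desired path is likewise a graph $y_d(x)$, and $y_d'$ is Lipschitz. Therefore \eqref{eq:filter} gives
\begin{equation}\label{eq:slope}
|y'(x)-y_d'(x)|\le c_5\omega\qquad(x\in X).
\end{equation}
Set
\[
S=\frac V{v_0}+1,\qquad U=\max_{u\in\mathcal U}\norm u+m_0\sup\norm{\ddot q_d},\qquad \kappa=\frac{16U}{v_0^2}.
\]
On plants of the stated form with $\norm{\nabla\phi}\le\kappa(1+S)+1$, successful trajectories have uniformly bounded acceleration. So there is a constant $\Gamma>0$ such that $y'$ is $\Gamma$-Lipschitz on $X$ for all of them.

\emph{Step 2: gratings.}
Let $\ell=\sqrt{\delta/(2\kappa\Gamma)}$ and $x_j=\min X+j\ell$. Slab $j$ is the set $x_j\le x\le x_{j+1}$. Fix a smooth function $\chi:\R\to[0,1]$ with compact support in $(0,1)$ and integral $1/2$. For a tilt $|\sigma_j|\le S$ and a phase $\vartheta_j$, define
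\begin{equation}\label{eq:grating}
\phi_j(q)=\delta\,\chi\Big(\frac{x-x_j}{\ell}\Big)\sin\Theta_j,\qquad
\Theta_j=\frac\kappa\delta\big(y-\sigma_j(x-x_j)\big)+\vartheta_j .
\end{equation}
Let $\phi$ be a sum of such gratings, at most one in each slab over $X$. Their supports are disjoint. Hence $|\phi|\le\delta$, $\norm{\nabla\phi}\le\kappa(1+S)+O(\sqrt\delta)$ and $\nabla^2\phi=O(1/\delta)$. For small $\delta_0$, Step 1 applies and $\Gamma\ell\le2$. For a suitable $K_0$, the plant belongs to $\Pd$ with $M_0=m_0I$.

Say that a successful trajectory is \emph{matched} in slab $j$ if
\begin{equation}\label{eq:match}
|\sigma_j-y'(x_j)|\le\frac{\Gamma\ell}2,\qquad
\operatorname{dist}\Big(\frac\kappa\delta\,y(x_j)+\vartheta_j,\ 2\pi\mathbb Z\Big)\le\frac12 .
\end{equation}
In that case $\Theta_j$ moves by at most $\kappa\Gamma\ell^2/\delta=1/2$ from its entry value during the crossing. Thus $\cos\Theta_j\ge\cos1>1/2$, and the Lagrange equation of the second joint gives
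\[
\frac{d}{dt}\big[(m_0+\phi)\dot y-m_0\dot q_{d,2}\big]
=u_2-m_0\ddot q_{d,2}+\tfrac12\,\partial_y\phi\,\norm{\dot q}^2
\ge-U+\frac{\kappa v_0}{4}\,\chi\Big(\frac{x-x_j}\ell\Big)\dot x .
\]
The crossing lasts at most $\ell/v_0$. On both faces of the slab the bracket equals $m_0\dot\varepsilon_2$. So a matched slab increases $m_0\dot\varepsilon_2$ by at least $\kappa v_0\ell/8-U\ell/v_0=U\ell/v_0$. Since $|\dot\varepsilon_2|\le2\omega$, no successful trajectory is matched in $L$ consecutive slabs, where
\begin{equation}\label{eq:L}
L=\Big\lfloor\frac{4m_0v_0\,\omega}{U\ell}\Big\rfloor+1 .
\end{equation}

\emph{Step 3: a finite family of plants.}
Group the slabs into $B=\lfloor|X|/(L\ell)\rfloor$ consecutive blocks of $L$ slabs each. For small $\omega_1$ and $\delta_0$ we have $L\ell\le|X|$, so $B\ge|X|/(2L\ell)$. A list of gratings for a block is \emph{allowed} if:
\begin{itemize}
\item every tilt lies in $\Gamma\ell\mathbb Z\cap[-S,S]$, and every phase lies in $\{2\pi i/7:0\le i\le6\}$;
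\item the first tilt satisfies $|\sigma_j-y_d'(x_j)|\le c_5\omega+\Gamma\ell/2$;
\item consecutive tilts differ by at most $2\Gamma\ell$.
\end{itemize}
The first tilt has at least one and at most $O(1+\omega/\ell)=O(L)$ possible values. Each later tilt has at most five. A block therefore has at most $e^{c_6L}$ allowed lists. An allowed partial list can always be extended by repeating its last tilt. The family consists of all plants obtained by choosing one allowed list for each block.

\emph{Step 4: every block has a list that defeats the policy.}
Fix the seed of the policy and the lists in the first $i-1$ blocks. We claim that block $i$ has an allowed list after which no completion within the family gives a successful trajectory.

Choose its gratings one at a time. We maintain the property that every successful completion is matched in all slabs of block $i$ chosen so far. Suppose slab $j$ is next. If no completion is successful, finish the list in any allowed way.

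Otherwise, note that all completions agree on a neighbourhood of the half-space $x\le x_j$. By causality and uniqueness, their trajectories agree until $x$ first reaches $x_j$. So all successful completions have the same values $y(x_j)$ and $y'(x_j)$. Let $\sigma_j$ be a point of $\Gamma\ell\mathbb Z$ nearest to $y'(x_j)$. Choose $\vartheta_j$ so that \eqref{eq:match} holds, which is possible because $\pi/7<1/2$.

This choice is allowed. Indeed, $|\sigma_j|\le V/v_0+\Gamma\ell/2\le S$. In the first slab of the block, the required bound follows from \eqref{eq:slope}. In a later slab, the previous match gives $|\sigma_j-\sigma_{j-1}|\le\Gamma\ell/2+\Gamma\ell+\Gamma\ell/2$.

When the list is complete, a successful completion would be matched in $L$ consecutive slabs. Step 2 excludes this, which proves the claim.

\emph{Step 5: averaging.}
Choose the $B$ lists independently and uniformly. Conditionally on the earlier blocks, each block rules out success with probability at least $e^{-c_6L}$. For every seed, the probability of success is therefore at most $\exp(-Be^{-c_6L})$. Averaging over seeds and using \eqref{eq:goal},
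\[
Be^{-c_6L}\le-\ln(1-\eta)\le2\eta .
\]
For $\eta=0$ this is impossible, so $\omega>\omega_1$. For $\eta>0$, use $B\ge|X|/(2L\ell)$ and $L\le e^L$ to get
\[
(c_6+1)L\ge\ln\frac{|X|}{4\eta\ell}\ge\frac13\ln\frac1{\delta\eta}
\]
when $\delta_0$ is small. Decreasing $\delta_0$ again makes $L\ge2$. Then \eqref{eq:L} gives $\omega\ge U\ell L/(8m_0v_0)$. Since $\ell$ is a constant multiple of $\sqrt\delta$, the theorem follows. \done

\begin{proposition}[known plant]\label{prop:known}
Under the hypotheses of Theorem~\ref{thm:lower}, there is $c_7>0$ such that, for $K\ge K_0$ and all small $\delta$, some plant in $\Pd$ has $\sup_{[0,T_f]}\norm\xi>c_7\sqrt\delta$ for every measurable input with values in $\mathcal U$.
\end{proposition}

\noindent\emph{Proof}:
Use seven gratings \eqref{eq:grating}, with $\sigma_j=y_d'(x_j)$ and $\vartheta_j=2\pi j/7-\kappa y_d(x_j)/\delta$ for $j=0,\dots,6$. Suppose a trajectory is successful with $\omega=c_7\sqrt\delta$. By \eqref{eq:slope}, the quantity $\kappa(y-y_d)/\delta$ varies by $O(c_7)$ across these slabs. For small $c_7$, this variation is below $1/2-\pi/7$, and also $c_5\omega\le\Gamma\ell/2$. One of the seven slabs is then matched. But small $c_7$ also gives $L=1$ in \eqref{eq:L}, a contradiction. \done

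\noindent\emph{Proof of Theorem~\ref{thm:main}}:
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, take $N=\lceil\theta^{-7}\rceil$ in Theorem~\ref{thm:upper}. Then $h\asymp\sqrt\delta$, and $h\le h_0$ for small $\delta$. For $\eta>0$, the right side of \eqref{eq:tail} equals $\eta$ at
\[
\omega=c_2h\ln\frac{c_2(1+T_f/h)}{\eta}=O\Big(\sqrt\delta\,\ln\frac1{\delta\eta}\Big).
\]
If this value is at most $\omega_0$, the bound follows. If it exceeds $\omega_0$, or if $\eta=0$, the minimum in the theorem is bounded below by a positive constant. It then suffices to show that $\omega^*=O(1)$. With $u=0$,
\[
\frac{d}{dt}\big(\tfrac12\dot q^\top M\dot q\big)\le(\ol g+\ol d)\norm{\dot q}+\ol f\norm{\dot q}^2 .
\]
Gronwall's inequality bounds $\dot q$, and hence $\xi$, on $[0,T_f]$, uniformly in $\delta$ and in the plant. \done

\section{Results and Discussion}\label{sec:results}

\subsection{A rest-to-rest example}

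Consider a move over a distance $D>0$, from rest to a constant reference, with $n\ge2$. Let $\ol c_0=\ol g=\ol f=\ol d=0$, so that the inertia is constant up to the ripple. The quintic TBG has peak speed $15D/(8T)$ and peak acceleration $10D/(\sqrt3\,T^2)$. Assumption~\ref{ass:moving} holds on $[T/3,2T/3]$. Assumption~\ref{ass:margin} holds as soon as
\[
T>\Big(\frac{10\,\ol mD}{\sqrt3\,u_*}\Big)^{1/2}.
\]
This is the condition for a plant with no Coriolis torque. Dominating the ripple as well would require $T$ to be at least of order $D\sqrt{K/u_*}$.

Fix any $T$ satisfying the displayed inequality and any $K\ge K_0$, and let $\delta\to0$. Table~\ref{tab:rates} lists the consequences of Theorem~\ref{thm:main}. The error can tend to zero while the failure probability decays faster than every power of $\delta$. More precisely, $\omega^*\to0$ if and only if $\sqrt\delta\,\ln(1/\eta)\to0$.

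\begin{table}[h]
\centering
\caption{Optimal radius as the ripple height $\delta$ tends to zero.}
\label{tab:rates}
\begin{tabular}{lc}
\toprule
Tolerated failure probability $\eta$ & Order of $\omega^*(\delta,\eta)$\\
\midrule
a constant in $(0,1/2]$, or a positive power of $\delta$ & $\sqrt\delta\,\ln(1/\delta)$\\
$\exp(-\delta^{-a})$ with $0<a<1/2$ & $\delta^{1/2-a}$\\
at most $\exp(-\delta^{-1/2})$, including $\eta=0$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The last row covers every deterministic policy. In this regime, no choice of gains, thresholds or monitoring period gives the controller of \cite{source} a vanishing worst-case radius. For constant $\eta$, the dithered policy has $h\asymp\omega/\ln(1/\delta)$. Up to the logarithm, it keeps the proportionality between monitoring period and radius that appears in \cite{source}.

\subsection{Scope}

The bounds match in $\delta$ and $\eta$ only. The constants deteriorate as $K$ grows or the margin $\mu$ shrinks. They have not been optimized, and no simulation or hardware performance is claimed. The actuator must switch $N$ times per monitoring period, although these switches need no communication.

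The upper bound uses two hypotheses that \cite{source} does not make. One is the set of derivative bounds on $G$, $F$, $M$ and $M_0$, in particular the second-derivative bound $K/\delta$. The other is that the disturbance does not react to the dither. The lower bound remains valid for any larger class of plants. Finally, the input constraint holds for every realization, whereas the error bound and the state constraints are guaranteed with probability $1-\eta$ on a finite horizon.

\section{Conclusion}\label{sec:conclusion}

For the class of inertia ripples considered here, an approximation-free controller does not have to dominate the Coriolis torque of the ripple. A bounded random dither makes its mean small within one monitoring period, and PETC feedback handles the remaining dynamics. The resulting trade-off \eqref{eq:headline} between accuracy and confidence cannot be improved by more than a constant factor under the hypotheses of Theorem~\ref{thm:main}. Two questions remain open: the sharp dependence on the ratio of Coriolis torque to torque margin, and whether dither on several time scales can make the error independent of the second-derivative bound.

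\end{document}
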